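\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\es}{\emptyset}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\epa}{\langle\rangle}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nva}{n_{\mathrm{A}}}
\newcommand{\Oo}{\mathcal{O}_1}
\newcommand{\Ozo}{\mathcal{O}_{01}}
\newcommand{\Azo}{\mathcal{A}_{01}}
\newcommand{\Arnd}{\mathcal{A}_{\mathrm{rnd}}}
\newcommand{\Ahalf}{\mathcal{A}_{\mathrm{half}}}
\newcommand{\Adet}{\mathcal{A}_{\mathrm{det}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\step}{step}

\begin{document}
\pagestyle{headings}

\title{Maximal autarkies via positive steering clauses:\\ logarithmically many oracle calls with randomisation}
\author{Claude}
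\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how many SAT calls are needed to find a maximal autarky of a clause-set with $n$ variables, if a query may add only positive ``steering'' clauses to the usual translation of the autarky condition. Kullmann and Marques-Silva achieved $2\lceil\sqrt n\,\rceil$ calls, with disjoint steering clauses and an oracle which also reports the variables of a refutation. We use only the standard SAT oracle. A randomised algorithm that never errs needs $O(\log^2 n)$ expected calls with disjoint clauses. With polynomially many clauses, $(1+\ve)\log_2 n+O(1)$ expected calls suffice for each fixed $\ve>0$. If a variable may occur in $d\le n$ steering clauses per query, we obtain $O(\log^2 n/\log(2d))$ expected calls, and $O(\sqrt{n/\log(2d)})$ calls deterministically. These two bounds are optimal up to constant factors for algorithms which access the clauses only through such queries, where the oracle's choice of answer may depend on earlier queries.
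\end{abstract}

\section{Introduction}
\label{sec:intro}

When the causes of unsatisfiability of a clause-set $F$ are to be analysed, it helps to discard first the clauses which cannot take part in any refutation. These are exactly the clauses satisfied by some \emph{autarky} \cite{Ku00}, that is, by a partial assignment which satisfies each clause containing one of its variables. The notion goes back to \cite{MS85}; see \cite{KBK09} for a survey. A \emph{maximal autarky} satisfies all these clauses at once, and leaves the \emph{lean kernel} of $F$. Finding one is NP-hard, and so one uses a SAT solver as an oracle. Both the number and the form of the queries matter: in the experiments of \cite{MIMML14}, saving calls by means of cardinality constraints did not pay off. We show that with randomisation nearly the same saving is possible using positive clauses alone.

\paragraph{The known algorithms.}
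Let $n$ be the number of variables. The method of \cite{Ku01} repeatedly deletes the variables of a resolution refutation. It needs the \emph{extended} oracle $\Ozo$, which reports these variables, and up to $n$ calls. A second method \cite{LS08,MIMML14} uses a translation $t(F)$ whose solutions are the autarkies of $F$, and the \emph{standard} oracle $\Oo$, which returns a satisfying assignment if there is one. It takes up to $n$ calls, or about $\log_2 n$ calls with cardinality constraints and binary search.

Kullmann and Marques-Silva \cite{KMS15} add to the translation a set $P$ of positive \emph{steering clauses}, each demanding that one of its variables be used by the autarky. Their main theorem \cite[Theorem 27]{KMS15} states that their algorithm $\Azo$, whose steering clauses are pairwise disjoint, makes at most $2\lceil\sqrt n\,\rceil$ calls of $\Ozo$. We know of no later improvement for queries of this form. In \cite[Section 6]{KMS15} they conjecture that, under a restriction on the queries which they leave to be formalised, $\Omega(\sqrt n)$ calls of $\Ozo$ and $\Omega(n)$ calls of $\Oo$ are necessary.

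\paragraph{Results.}
We keep the form of the queries, but choose $P$ anew during the computation. Suppose that each variable may occur in at most $d$ clauses of $P$. The worst-case number of calls is then as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|c|c}
steering clauses & deterministic & randomised (expected)\\\hline
disjoint ($d=1$) & $\Theta(\sqrt n)$ & $\Theta(\log^2 n)$\\
$1\le d\le n$ & $\Theta(\sqrt{n/\log(2d)})$ & $\Theta(\log^2 n/\log(2d))$\\
$d=n$ & $\Theta(\sqrt{n/\log n})$ & $\Theta(\log n)$
\end{tabular}
\end{center}
The upper bounds (Theorem \ref{thm:main}) are attained by polynomial-time algorithms which use only $\Oo$ and always return a maximal autarky. The lower bounds (Theorem \ref{thm:lower}) hold even for $\Ozo$. They concern algorithms which, like ours and $\Azo$, learn about $F$ only from the answers to such queries. The randomised lower bounds in the table allow the oracle to remember earlier queries. With larger $P$, still of polynomial size for fixed $\ve>0$, we reach $(1+\ve)\log_2 n+O(1)$ expected calls, against a lower bound of $\log_2(n+1)$ in the same model.

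Thus the conjectured bound $\Omega(n)$ for $\Oo$ fails, even deterministically, under any restriction which admits disjoint steering clauses. The conjectured bound $\Omega(\sqrt n)$ holds in our model for deterministic algorithms with disjoint clauses. It fails once we allow either randomisation or an unbounded number of occurrences of a variable. Our results count oracle calls, and we make no claim about the time a solver spends on them.

\paragraph{Related literature.}
The number of calls to oracles returning witnesses is studied in \cite{MJ14} for backbones and other minimal sets. Black-box lower bounds for such oracles appear in \cite{CCKM23}, for approximate counting.

Our constructions use several known ideas. Adding random constraints to oracle queries is familiar from \cite{St83,VV86}, and approximating thresholds by random formulas of small depth from \cite{Aj83}. The hyperplane complements of Definition \ref{def:random} form a textbook example for the integrality gap of set cover \cite[Chapter 13]{Va01}. Correcting a search by a biased walk is in the spirit of \cite{FRPU94}. The maps of Lemma \ref{lem:maps} form a kind of zero-error disperser (compare \cite{GKRT05}), which we build from pairwise independence \cite{CG89} and expanders \cite{GG81,HLW06}. The deterministic lower bound uses the probabilistic estimate of transversal numbers from \cite{Al90}.

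\paragraph{Applications.}
A maximal autarky yields the lean kernel without further calls. So our upper bounds also apply to the trimming of clause-sets before a search for minimally unsatisfiable subsets or minimal correction sets, as proposed in \cite{LS08}.

\paragraph{Overview.}
Sections \ref{sec:prelim} and \ref{sec:oracles} fix the notation and the oracles. Section \ref{sec:trans} recalls the translation, expresses the effect of steering clauses by transversals, and constructs our steering clauses. Section \ref{sec:alg} contains the algorithms and the main theorem, and Section \ref{sec:lower} the lower bounds. Open questions follow in Section \ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

We mostly follow the notation of \cite{KMS15}. Let $[m]:=\set{1,\dots,m}$, and let $\log$ be the binary logarithm. A clause is a finite set of literals without a complementary pair $x,\ol x$, and $\bot$ is the empty clause. For a clause-set $F$ we write $\var(F)$ for its set of variables, $n(F):=\abs{\var(F)}$, and $\ell(F):=\sum_{C\in F}\abs C$.

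A partial assignment $\vp$ is \emph{over} $V$ if its domain $\var(\vp)$ is contained in $V$. The empty assignment is $\epa$. We obtain $\vp*F$ from $F$ by deleting satisfied clauses and false literals. The assignment $\vp$ \emph{touches} a clause if it assigns one of its variables, and it is an \emph{autarky} for $F$ if it satisfies all clauses of $F$ that it touches. In that case $\vp*F$ consists of the untouched clauses.

\begin{definition}
Let $A(F)$ be the union of the sets $\var(\vp)$ for all autarkies $\vp$ for $F$ over $\var(F)$, and let $\nva(F):=\abs{A(F)}$. A \textbf{maximal autarky} is an autarky over $\var(F)$ which has no proper extension to such an autarky.
\end{definition}

Autarkies can be composed (see \cite{KBK09}): if $\vp,\theta$ are autarkies, then so is the extension of $\vp$ by the values of $\theta$ outside $\var(\vp)$. Indeed, clauses touched by $\vp$ are satisfied by $\vp$, and on all other clauses the extension agrees with $\theta$. Hence every autarky over $\var(F)$ extends to one with domain $A(F)$, and it is maximal iff its domain is $A(F)$.

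A \emph{positive clause-set over $V$} is a set $P$ of subsets of $V$. Its \emph{degree} $\deg(P)$ is the largest number of clauses containing one variable. So $\deg(P)\le1$ means that the clauses are disjoint, and always $\ell(P)\le\deg(P)\cdot\abs V$. A \emph{transversal} of $P$ is a set meeting every clause of $P$. The least size of a transversal is $\tau(P)$, where $\tau(P)=\infty$ if $\bot\in P$.

\section{Oracles}
\label{sec:oracles}

\begin{definition}[\cite{KMS15}]
On a satisfiable input, both the \textbf{standard oracle} $\Oo$ and the \textbf{extended oracle} $\Ozo$ return $(1,\psi)$ for some total satisfying assignment $\psi$. On an unsatisfiable input $\Oo$ returns $0$, while $\Ozo$ returns $(0,X)$, where $X$ is the set of variables in the axioms of some tree resolution refutation of the input.
\end{definition}

Usually many answers are legal. We let the oracle choose among them depending on the whole interaction so far, as an incremental solver does. Our upper bounds hold for all such oracles, and in particular for the oracles of \cite{KMS15}, which are fixed maps. Only Part \ref{low:rnd} of Theorem \ref{thm:lower} makes use of the oracle's memory.

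Randomised algorithms may draw uniform elements of sets $[m]$, and the oracle does not know future draws. Expectations in upper bounds refer to these draws only.

\section{The basic translation}
\label{sec:trans}

\begin{definition}[\cite{MIMML14,KMS15}]
For a finite set $V$ of variables, the clause-set $t_V(F)$ uses the variables $v\in V$ and new variables $t(v),t(\ol v)$ for $v\in V$. It consists of
\begin{enumerate}
\item[I] $\set{\ol{t(\ol x)}}\cup\set{t(y):y\in C\sm\set x,\ \var(y)\in V}$ for $x\in C\in F$ with $\var(x)\in V$;
\item[II] $\set{\ol{t(v)},\ol{t(\ol v)}}$ for $v\in V$;
\item[III] $\set{\ol v,t(v),t(\ol v)}$, $\set{\ol{t(v)},v}$ and $\set{\ol{t(\ol v)},v}$ for $v\in V$.
\end{enumerate}
We put $t(F):=t_{\var(F)}(F)$.
\end{definition}

The \emph{code} of a partial assignment $\psi$ over $V$ makes $t(x)$ true iff $\psi(x)=1$, and makes $v$ true iff $v\in\var(\psi)$. The total assignments satisfying II and III are exactly the codes. The code of $\psi$ satisfies I iff $\psi$ is an autarky for $F$.

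\subsection{Steering steps}

Until the end of Section \ref{sec:alg} we fix $F$ with $n:=n(F)\ge2$. Our algorithms maintain an autarky $\vp$ over $\var(F)$, initially $\epa$. We write
\[
V:=\var(F)\sm\var(\vp),\qquad R:=A(F)\sm\var(\vp).
\]
The \emph{remainder} $R$ is unknown to the algorithm, and the aim is to reach $R=\es$.

\begin{definition}
For a positive clause-set $P$ over $\var(F)$, the operation $\step(P)$ calls $\Oo$ on
\[
t_V(\vp*F)\cup\set{C\cap V:C\in P}.
\]
If the answer is $0$, the step \textbf{fails}. Otherwise it \textbf{succeeds}: the oracle has returned the code of some $\psi$, and we set $\vp:=\vp\cup\psi$.
\end{definition}

Empty clauses $C\cap V$ are kept here. Intersecting with $V$ does not increase the degree.

\begin{lemma}\label{lem:step}
The operation $\step(P)$ succeeds iff $R$ is a transversal of $P$. If it succeeds, then $\vp$ remains an autarky for $F$, and $R$ loses at least $\tau(P)$ elements.
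\end{lemma}
\begin{proof}
An assignment $\psi$ over $V$ is an autarky for $\vp*F$ iff $\vp\cup\psi$ is an autarky for $F$. Every such $\psi$ has $\var(\psi)\sse R$, and by composition there is one with $\var(\psi)=R$. Finally, the code of $\psi$ satisfies the added clauses iff $\var(\psi)$ is a transversal of $P$. \qed
\end{proof}

So we need clause-sets $P$ which have no small transversal, but for which the unknown set $R$ is a transversal if it is large.

\subsection{Random steering clauses}

\begin{definition}\label{def:random}
For integers $b,h\ge1$ draw, independently and uniformly for every $v\in\var(F)$, a \textbf{row} $r_v\in[b]$ and a \textbf{label} $y_v\in\FF_2^h$. The random clause-set $P(b,h)$ consists of the clauses
\[
\set{v\in\var(F):r_v=i,\ \langle z,y_v\rangle=1}\qquad(i\in[b],\ z\in\FF_2^h\sm\set0).
\]
\end{definition}

\begin{example}
To obtain $P(b,1)$, discard each variable with probability $1/2$, and distribute the others at random over $b$ disjoint clauses.
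\end{example}

\begin{lemma}\label{lem:random}
Let $P=P(b,h)$.
\begin{enumerate}
\item A set $S\sse\var(F)$ is a transversal of $P$ iff in every row the labels of the elements of $S$ span $\FF_2^h$.
\item Always $\tau(P)\ge bh$ and $\deg(P)\le2^{h-1}$.
\item A fixed $S\sse\var(F)$ fails to be a transversal with probability at most $b\,2^he^{-\abs S/(2b)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A set of vectors spans $\FF_2^h$ iff no $z\ne0$ is orthogonal to all of them. This gives Part 1, and shows that a transversal has at least $h$ elements in each row. For each $y$ at most $2^{h-1}$ vectors $z$ have $\langle z,y\rangle=1$, which bounds the degree. For given $i$ and $z$, the variables enter the clause independently with probability $1/(2b)$. So Part 3 is a union bound. \qed
\end{proof}

With longer labels, the bound on $\tau(P)$ comes close to the size at which sets become transversals.

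\begin{lemma}\label{lem:sharp}
Let $0<\eta\le1/4$, and let $\kappa\ge3$ be a real number with $\kappa\ge8\eta^{-2}\ln\kappa$. Put
\[
b:=\Big\lfloor\frac{\eta^2\kappa}{8\ln\kappa}\Big\rfloor,\qquad h:=\lceil(1-2\eta)\kappa/b\rceil,\qquad Q(\kappa,\eta):=P(b,h).
\]
Then $Q(\kappa,\eta)$ has $\kappa^{O(1/\eta^2)}$ clauses, and $\tau(Q(\kappa,\eta))\ge(1-2\eta)\kappa$. A fixed $S\sse\var(F)$ with $\abs S\ge\kappa$ is a transversal with probability at least $1-\kappa^{-2}$.
\end{lemma}
\begin{proof}
For $\mu:=\kappa/b$ we have $8\eta^{-2}\ln\kappa\le\mu\le16\eta^{-2}\ln\kappa$. The first two claims follow, since there are fewer than $b2^h$ clauses and $\tau\ge bh$.

By Chernoff's bound, a given row receives fewer than $(1-\eta)\mu$ elements of $S$ with probability at most $e^{-\eta^2\mu/2}\le\kappa^{-4}$. If it receives at least that many, then their labels fail to span with probability at most $2^{h-(1-\eta)\mu}\le2^{1-\eta\mu}\le2\kappa^{-4}$. Summing over the rows gives $3b\kappa^{-4}\le\kappa^{-2}$. \qed
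\end{proof}

\subsection{Deterministic steering clauses}

We now replace the random choice by a list of clause-sets, such that every large set is a transversal of some member. We use the expanders of Margulis and Gabber--Galil \cite{GG81}, in the form of \cite[Theorem 8.2]{HLW06}: for every $m\ge1$ there is an $8$-regular multigraph on $m^2$ vertices, computable in time polynomial in $m$, all of whose eigenvalues except the largest are at most $5\sqrt2$ in absolute value.

Put $D:=8^{12}=2^{36}$. The graph has $m^2D^k$ walks of length $12k$. Let $X,X'$ be vertex sets of densities $x,x'$. Since $(5\sqrt2/8)^{12}<1/4$, the expander mixing lemma \cite{HLW06} shows that the fraction of these walks which start in $X$ and end in $X'$ is at most
\begin{equation}\label{eq:mix}
xx'+4^{-k}\sqrt{xx'}.
\end{equation}

\begin{lemma}\label{lem:maps}
Let $N$ be a power of $4$, and let $k\ge1$. In time polynomial in $N$ and $k$ one can compute an integer $b\ge2^{k-1}D^{-k}\sqrt N$ and a non-empty list $H(N,k)$ of at most $1+2^{2-k}\sqrt N$ maps $[N]\to[b]$, such that every $S\sse[N]$ with $\abs S\ge D^{-k}N$ is mapped onto $[b]$ by at least a quarter of them.
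\end{lemma}
\begin{proof}
If $2^{k-1}D^{-k}\sqrt N\le1$, take $b:=1$ and the constant map. Otherwise let
\[
b:=2^{k-1}D^{-k}\sqrt N,\qquad T:=2^{1-k}\sqrt N,\qquad\alpha:=2b/T=\tfrac12(4/D)^k.
\]
Then $b=2^\beta$ and $T$ are powers of two with $2\le b\le T$, and $bT=D^{-k}N$ is a square. Take the expander on $bT$ vertices. Identify $[N]$ with its walks of length $12k$, its vertex set with $\FF_T\times\FF_2^\beta$, and $[b]$ with $\FF_2^\beta$. Fix an $\FF_2$-linear surjection $\pi:\FF_T\to\FF_2^\beta$, and define
\[
g_c(x,y):=y+\pi(cx)\qquad(c\in\FF_T).
\]
The list consists of the $2T$ maps which apply some $g_c$ to the first, respectively the last, vertex of a walk.

Consider the set of first vertices and the set of last vertices of the walks in $S$. If both had density below $\alpha$, then \eqref{eq:mix} would give
\[
\abs S/N\le\alpha^2+4^{-k}\alpha=\big(\tfrac14(16/D)^k+\tfrac12\big)D^{-k}<D^{-k}.
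\]
So one of them, say $X$, has density at least $\alpha$.

For a uniformly random vertex $(x,y)$, each $g_c(x,y)$ is uniform and independent of $x$. For $c\ne c'$ the difference $g_c-g_{c'}=\pi((c-c')x)$ is uniform and depends only on $x$. Hence the $g_c$ are pairwise independent. Suppose that $r\ge1$ of the $g_c$ do not map $X$ onto $[b]$, and choose a missed value for each. Let $Z$ count how many of these $r$ maps take their chosen value at $(x,y)$. Then $Z$ vanishes on $X$, has mean $r/b$, and has variance at most $r/b$. Chebyshev's inequality yields $\alpha\le\Pr[Z=0]\le b/r$, that is, $r\le T/2$. So at least $T/2$ of the $2T$ maps send $S$ onto $[b]$. \qed
\end{proof}

The fibres of these maps serve as disjoint steering clauses. To profit from a degree $d\in[n]$, we apply the maps to several slices of the variable set at once. Let $N$ be the least power of $4$ with $N\ge n$. Let $h$ be the largest power of $4$ with $128^{h-1}\le d$, and let $w:=16h$. Since $128^{4h-1}>d$, we have $w=\Theta(\log(2d))$. Define
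\begin{equation}\label{eq:par}
a_k:=(36k+1)D^{-k}N,\qquad
\sigma_k:=\begin{cases}2^{-k}\sqrt{N/w}&\text{if }w^{36k}\le N,\\ 2^{-k}\sqrt N&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:lists}
For $k\ge1$ one can compute, in time polynomial in $n$ and $k$, a list $\mathcal L_k$ of at most $36k(1+4\sigma_k)$ positive clause-sets over $\var(F)$ with the following properties.
\begin{enumerate}
\item Every $P\in\mathcal L_k$ has $\deg(P)\le d$ and $\tau(P)\ge D^{-k}N/(32\sigma_k)$.
\item Every $S\sse\var(F)$ with $\abs S\ge a_k$ is a transversal of some $P\in\mathcal L_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J:=36k$, so that $2^{-J}=D^{-k}$. If $w^J>N$, regard $\var(F)$ as a subset of $[N]$, and take for each $f\in H(N,k)$ the clause-set $\set{f^{-1}(y)\cap\var(F):y\in[b]}$. It has degree at most $1$, and $\tau\ge b\ge D^{-k}N/(2\sigma_k)$. Part 2 follows from Lemma \ref{lem:maps}.

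Now let $w^J\le N$, and regard $\var(F)$ as a subset of $\Omega:=[w]^J\times[N/w^J]$. For $j\in[J]$ the $w$ sets $\set{v\in\Omega:v_j=l}$, $l\in[w]$, are the \emph{$j$-slices}. Deleting coordinate $j$ gives a map $v\mapsto v^{(j)}$, which identifies each $j$-slice with $[N/w]$. Note that $N/w$ is a power of $4$. For each $j\in[J]$ and $f\in H(N/w,k)$ the list contains the clause-set $P_{j,f}$ with the clauses
\[
\set{v\in\var(F):f(v^{(j)})=y,\ v_j\notin I}\qquad(y\in[b],\ I\sse[w],\ \abs I=h-1).
\]
The list has the required length. The degree is at most $\binom w{h-1}$, which equals $1$ for $h=1$ and is otherwise at most $(32e)^{h-1}\le d$.

A set is a transversal of $P_{j,f}$ iff, for every $y$, its elements $v$ with $f(v^{(j)})=y$ meet at least $h$ different $j$-slices. Therefore
\[
\tau(P_{j,f})\ge hb\ge\frac w{16}\,2^{k-1}D^{-k}\sqrt{N/w}=\frac{D^{-k}N}{32\sigma_k}.
\]

For Part 2 call a slice \emph{rich} if it contains at least $D^{-k}N/w$ elements of $S$. Fewer than $JD^{-k}N$ elements of $S$ lie in some slice that is not rich. If for each $j$ at most half of the $j$-slices were rich, then at most $2^{-J}N$ points of $\Omega$ would lie in rich slices only, and we would have $\abs S<a_k$. So for some $j$ more than $8h$ of the $j$-slices are rich. By Lemma \ref{lem:maps} and averaging, there is one $f$ which for at least $h$ of these slices maps the elements of $S$ in the slice onto $[b]$. Then $S$ is a transversal of $P_{j,f}$. \qed
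\end{proof}

For $h>1$ the clause-set $P_{j,f}$ spells out small threshold conditions, each on $O(\log d)$ disjunctions, as positive clauses without auxiliary variables. For $d=1$ all clause-sets in the lists consist of disjoint clauses.

\section{The new algorithms}
\label{sec:alg}

The first algorithm keeps a guess $2^j$ for the size of $R$. It doubles the guess after a success and halves it after a failure.

\begin{definition}\label{def:rnd}
For $d\in[n]$ let $h:=\lfloor\log(2d)\rfloor$, and for $j\ge4$ let $b_j:=\lfloor2^j/(3j)\rfloor\ge1$. The algorithm $\Arnd(F,d)$ is the following.
\begin{enumerate}
\item $\vp:=\epa$, $j:=0$.
\item While $j\ge0$ do:
\begin{enumerate}
\item If $j\le3$, let $P:=\set{\var(F)}$. Otherwise draw a fresh $P:=P(b_j,\min(h,j))$.
\item Perform $\step(P)$. On success let $j:=j+1$, on failure let $j:=j-1$.
\end{enumerate}
\item Return $\vp$.
\end{enumerate}
\end{definition}

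\begin{lemma}\label{lem:rnd}
$\Arnd(F,d)$ runs in polynomial time, uses only clause-sets $P$ of degree at most $d$, and returns a maximal autarky. With $L:=\lceil\log(\nva(F)+1)\rceil$, its expected number of calls is at most $1+20L+7L^2/h$.
\end{lemma}
\begin{proof}
The degree is at most $2^{h-1}\le d$. Put $g_j:=1$ for $j\le3$, and $g_j:=b_j\min(h,j)$ for $j\ge4$. This sequence is non-decreasing, and by Lemmas \ref{lem:step} and \ref{lem:random} a success at level $j$ removes at least $g_j$ elements from $R$. In particular the number $S$ of successes is at most $\nva(F)$, and only levels with $b_j=O(n)$ are reached. As $j$ moves from $0$ to $-1$, there are exactly $2S+1$ calls, and the running time is polynomial. The last call is a failure with $P=\set{\var(F)}$, so that $R=\es$.

Let $a:=\lfloor\log\abs R\rfloor$ for the current $R$, with $a:=-1$ if $R=\es$. This number never increases, and is less than $L$. Call a step \emph{low} if $j\le a$ at its start, and let $U$ be the number of low steps which fail. A low step with $j\le3$ succeeds. Given the past, a low step with $j\ge4$ fails with probability at most
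\[
b_j2^je^{-2^j/(2b_j)}\le\frac{(4e^{-3/2})^j}{3j}\le\frac1{12}
\]
by Lemma \ref{lem:random}. Summing over the steps gives $\EE U\le\EE S/11$.

We first count the successes with $j\ge a$. While $a=i$ we have $2^i\le\abs R<2^{i+1}$, and each such success removes at least $g_i$ elements. So there are at most $\lceil2^i/g_i\rceil$ of them. This is at most $8+6i/h$, because $b_i\ge2^i/(6i)$ for $i\ge4$. Summing over $0\le i<L$ gives at most $8L+3L^2/h$.

For the successes with $j<a$ consider $\max(a-j,0)$, which initially is at most $L$. Each of them decreases this quantity by at least $1$. A low failure increases it by $1$, and no other step increases it. Hence there are at most $L+U$ such successes.

Altogether $S\le9L+3L^2/h+U$, and thus $\EE S\le\frac{11}{10}(9L+3L^2/h)$. The bound on $\EE(2S+1)$ follows. \qed
\end{proof}

With the clause-sets of Lemma \ref{lem:sharp}, every call can nearly halve an upper bound on $\abs R$.

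\begin{definition}\label{def:half}
Fix a rational $\ve\in(0,1]$ and let $\eta:=\ve/6$. Fix an integer $\kappa_0\ge3$ such that $\kappa\ge8\eta^{-2}\ln\kappa$ for all $\kappa\ge\kappa_0$. The algorithm $\Ahalf(F,\ve)$ is the following.
\begin{enumerate}
\item $\vp:=\epa$, $u:=n$.
\item While $u\ge2\kappa_0$: perform $\step(Q)$ for a fresh $Q:=Q(u/2,\eta)$, and whatever the outcome let $u:=(\frac12+\eta)u$.
\item Repeat $\step(\set{\var(F)})$ until it fails.
\item Return $\vp$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:half}
For fixed $\ve$ the algorithm $\Ahalf(F,\ve)$ runs in polynomial time and returns a maximal autarky. Its expected number of calls is at most $(1+\ve)\log n+O_\ve(1)$.
\end{lemma}
\begin{proof}
Line 3 ensures $R=\es$ at the end, and the time bound follows from Lemma \ref{lem:sharp}. Since $-\log(\frac12+\eta)\ge1-3\eta\ge1/(1+\ve)$, Line 2 makes at most $(1+\ve)\log n+1$ calls.

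Call an iteration \emph{bad} if its step fails although $\abs R\ge u/2$. Given the past, this has probability at most $4/u^2$. An iteration which is not bad preserves $\abs R\le u$: a success removes at least $(1-2\eta)u/2$ elements, and a failure means $\abs R<u/2$. So without a bad iteration Line 3 starts with $\abs R<2\kappa_0$. If the first bad iteration has the value $u$, then Line 3 starts with $\abs R\le u$. The expected number of calls in Line 3 is therefore at most $1+2\kappa_0+\sum_u4/u$. This is $O_\ve(1)$, since the values $u\ge2\kappa_0$ form a geometric progression. \qed
\end{proof}

The deterministic algorithm works through the lists of Lemma \ref{lem:lists}.

\begin{definition}\label{def:det}
For $d\in[n]$ use the parameters \eqref{eq:par}, and let $K\ge1$ be minimal with $a_K\le1$. The algorithm $\Adet(F,d)$ is the following.
\begin{enumerate}
\item $\vp:=\epa$.
\item For $k=1,\dots,K$, and for each $P\in\mathcal L_k$: repeat $\step(P)$ until it fails.
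\item Return $\vp$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:det}
$\Adet(F,d)$ runs in polynomial time, uses only clause-sets $P$ of degree at most $d$, and returns a maximal autarky after $O(\sqrt{n/\log(2d)})$ calls.
\end{lemma}
\begin{proof}
The set $R$ only shrinks, so after round $k$ it is a transversal of no member of $\mathcal L_k$. By Lemma \ref{lem:lists} we then have $\abs R<a_k$. In particular $R=\es$ at the end.

Round $k$ has at most $36k(1+4\sigma_k)$ failures. It starts with $\abs R\le a_{k-1}\le36kD\cdot D^{-k}N$, and every success removes at least $D^{-k}N/(32\sigma_k)$ elements. So it has $O(k\sigma_k)$ successes. As $K=O(\log n)$, the total number of calls is $O(\log^2n+\sum_kk\sigma_k)$.

Let $k_0:=\log N/(36\log w)$. The terms with $k\le k_0$ sum to $O(\sqrt{N/w})$, and the others to $O(2^{-k_0/2}\sqrt N)$. From $w=O(\log n)$ we get $k_0=\Omega(\log n/\log\log n)$ for large $n$, and so $2^{-k_0/2}=O(1/\sqrt{\log n})$. Since $N<4n$, $d\le n$ and $w=\Theta(\log(2d))$, all contributions are $O(\sqrt{n/\log(2d)})$. The claims on time and degree follow from Lemma \ref{lem:lists}. \qed
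\end{proof}

The constant in Lemma \ref{lem:det} involves $D$ and is very large, unlike those in Lemma \ref{lem:rnd}. Lemmas \ref{lem:rnd}, \ref{lem:half} and \ref{lem:det} together give the main result.

\begin{theorem}\label{thm:main}
Let $F$ be a clause-set with $n\ge2$ variables, and let $d\in[n]$. Each of the following algorithms runs in polynomial time and always returns a maximal autarky for $F$. It calls only the standard oracle $\Oo$, on inputs $t_V(\vp*F)\cup P$ where $P$ is a positive clause-set over $V\sse\var(F)$.
\begin{enumerate}
\item The randomised algorithm $\Arnd(F,d)$ has $\deg(P)\le d$, and makes $O(\log^2n/\log(2d))$ calls in expectation. This is $O(\log^2n)$ for disjoint clauses, and $O(\log n)$ for $d=n^{\Omega(1)}$.
\item For fixed rational $\ve\in(0,1]$, the randomised algorithm $\Ahalf(F,\ve)$ has $\abs P\le n^{O(1/\ve^2)}$, and makes at most $(1+\ve)\log_2n+O_\ve(1)$ calls in expectation.
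\item The deterministic algorithm $\Adet(F,d)$ has $\deg(P)\le d$, and makes $O(\sqrt{n/\log(2d)})$ calls.
\end{enumerate}
\end{theorem}

\section{Lower bounds}
\label{sec:lower}

If $\mathrm P=\mathrm{NP}$, then a polynomial-time algorithm that reads $F$ needs no oracle at all. To obtain unconditional bounds we restrict the access to $F$.

\begin{definition}
A \textbf{steering algorithm} is given $\var(F)$, but not the clauses of $F$. For each call it chooses $V\sse\var(F)$, a partial assignment $\vp$ over $\var(F)\sm V$, and a positive clause-set $P$ over $V$. It then receives the oracle's answer for $t_V(\vp*F)\cup P$. Its running time is not restricted. It is \textbf{$d$-bounded} if always $\ell(P)\le d\cdot n(F)$.
\end{definition}

All algorithms of Section \ref{sec:alg} are steering algorithms, and $\Arnd(F,d)$ and $\Adet(F,d)$ are $d$-bounded. The algorithm $\Azo$, with its queries written as in the invariant of its correctness proof in \cite{KMS15}, is a $1$-bounded steering algorithm.

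For $A\sse[n]$ consider
\[
F_A:=\set{\set v:v\in[n]}\cup\set{\set{\ol v}:v\in[n]\sm A}.
\]
Its autarkies over $[n]$ set an arbitrary subset of $A$ to $1$. So finding the maximal autarky means identifying $A$.

\begin{lemma}\label{lem:answers}
For a query $(V,\vp,P)$ on input $F_A$, the following answers of $\Ozo$ are legal.
\begin{enumerate}
\item \textbf{Accepting with $B$}, where $B\sse A$ is a transversal of $P$: return the code of the assignment which sets exactly the variables in $B\cap V$, all to $1$.
\item \textbf{Rejecting with $C$}, where $C\in P$ and $C\cap A=\es$: return $(0,\set{v,t(v),t(\ol v):v\in C})$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Part 1 the assignment is an autarky whose domain meets all clauses of $P$. In Part 2 the query contains, for each $v\in C$, the clauses $\set{\ol{t(v)}}$, $\set{\ol{t(\ol v)}}$ and $\set{\ol v,t(v),t(\ol v)}$. They resolve to $\set{\ol v}$, and these unit clauses resolve $C$ to $\bot$. \qed
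\end{proof}

These answers are determined by $V$ together with $B$ or $C$, and carry no further information on $A$.

\begin{theorem}\label{thm:lower}
Consider steering algorithms which compute a maximal autarky for every input with $n$ variables and every extended oracle $\Ozo$, and let $d\in[n]$. In the worst case over inputs and oracles the following holds.
\begin{enumerate}
\item\label{low:log} An algorithm which never errs makes at least $\log_2(n+1)$ calls in expectation, whatever the size of its queries.
\item\label{low:det} A deterministic $d$-bounded algorithm makes at least $\sqrt{n/(1+\ln d)}$ calls.
\item\label{low:rnd} If $n$ exceeds an absolute constant, then a randomised $d$-bounded algorithm makes at least $\ln^2n/(2880(\ln d+3))$ calls in expectation, even if it may err with probability $1/3$. Here the oracle's answers may depend on earlier queries.
\end{enumerate}
\end{theorem}

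\begin{proof}[Part \ref{low:log}]
Take $A=[a]$ with $0\le a\le n$. Accept $P=\es$ with $\es$, and reject with $\bot$ if $\bot\in P$. Otherwise choose, by a fixed rule, a clause $C^*\in P$ whose least element is largest. If $\min C^*\le a$, accept with $\set{\min C:C\in P}$, and otherwise reject with $C^*$. As $a$ varies, each query has at most two possible answers. For fixed random choices the algorithm is thus a binary decision tree, in which the $n+1$ values of $a$ reach different leaves. The average depth of these leaves is at least $\log_2(n+1)$. Now average over the random choices. \qed
\end{proof}

\begin{proof}[Part \ref{low:det}]
Let $s:=\sqrt{n(1+\ln d)}$. We maintain a partition $[n]=Y\cup Z\cup W$, initially with $W=[n]$, such that all answers so far are legal whenever $Y\sse A\sse Y\cup W$. A repeated pair $(V,P)$ receives its earlier answer. For a new query let $P'$ consist of the clauses of $P$ which are disjoint from $Y$.

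If some $C\in P'$ has $\abs{C\cap W}\le s$, move $C\cap W$ to $Z$ and reject with $C$. Otherwise $\abs{P'}\le dn/s$. Select the elements of $W$ independently with probability $p:=(\ln d)/s\le1$, and add one element of $C\cap W$ for every $C\in P'$ that was missed. The result is a transversal of $P'$ of expected size at most
\[
np+(dn/s)e^{-ps}=n(1+\ln d)/s=s.
\]
So we can move a transversal of $P'$ of size at most $s$ from $W$ to $Y$, and accept with $Y$.

After fewer than $n/s$ calls we still have $W\ne\es$, and both $A=Y$ and $A=Y\cup W$ are possible. \qed
\end{proof}

For Part \ref{low:rnd} we choose $A$ at random, and let the oracle uncover it slowly.

\begin{proof}[Part \ref{low:rnd}]
Let $s:=\frac14\ln n\ge2$ and $\rho:=1-1/s$. Draw independent bits $\xi_{v,i}$ for $v\in[n]$ and $i\ge0$, with $\Pr[\xi_{v,i}=0]=\exp(-\rho^i/s)$. Let $A$ be the set of those $v$ for which some $\xi_{v,i}$ is $1$. Since $\sum_{i\ge x}\rho^i/s=\rho^x$, each variable lies outside $A$ with probability $1/e$.

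\smallskip\noindent\emph{The oracle.}
Each variable has a counter $x_v$, initially $0$, and a \emph{weight} $m_v:=\rho^{x_v}$. Initially all variables are \emph{open}. The oracle has two operations on an open variable $v$:
\begin{itemize}
\item to \emph{probe} $v$ is to read $\xi_{v,x_v}$, increase $x_v$ by $1$, and close $v$ if the bit was $1$;
\item to \emph{decide} $v$ is to read whether $v\in A$, and close $v$.
\end{itemize}
This state is kept between queries. Let $Y$ be the set of closed variables which lie in $A$. A clause $C$ of the current $P$ is \emph{pending} if $C\cap Y=\es$. Its weight $m(C)$ is the total weight of its open variables. The oracle repeatedly applies the first applicable rule below, until it has answered.
\begin{enumerate}
\item[(a)] If no clause is pending, accept with $Y$.
\item[(b)] If some pending clause has weight below $s$, take the first such clause $C$ and decide its open variables. If $C$ is still pending, reject with $C$.
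\item[(c)] Probe, once each, all open variables which occur in a pending clause.
\end{enumerate}
The answers are legal by Lemma \ref{lem:answers}. The process terminates, because (c) multiplies the weights of all pending clauses by $\rho$, while (b) answers or reduces the number of pending clauses.

Condition on the random choices of the algorithm and on everything read so far. The unread bits of the open variables still have their original independent distribution. In particular the events $v\notin A$, for open $v$, are independent and have probabilities $e^{-m_v}$.

\smallskip\noindent\emph{The effect of one query.}
An application of (b) decides variables of total weight below $s$, and ends the query with probability $e^{-m(C)}\ge e^{-s}$. So the expected total weight of the variables decided in one query is at most $se^s=sn^{1/4}$.

In an application of (c), a pending clause stays pending with probability $e^{-m(C)/s}\le1/e$. Let $\ell_i$ be the total length of the pending clauses at the start of the $(i+1)$-st application of (c) in this query, with $\ell_i:=0$ if there is none. Then $\EE\ell_i\le dne^{-i}$. That application makes at most $\min(n,\ell_i)$ probes. So the expected number of probes in one query is at most
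\[
\sum_{i\ge0}\min(n,dne^{-i})\le n(\ln d+3).
\]

\smallskip\noindent\emph{The state after few queries.}
Let $q:=\lfloor\ln^2n/(960(\ln d+3))\rfloor$, and stop the algorithm if it attempts call number $q+1$. Let $G$ be the total weight of the decided variables at the end. By Markov's inequality, applied twice, and the law of large numbers, with probability at least $0.8-o(1)$ we have
\[
\sum_vx_v\le10qn(\ln d+3)\le\frac{ns^2}6,\qquad G\le10qsn^{1/4},\qquad\abs{[n]\sm A}\ge\frac n3.
\]
Assume these three bounds. At most $n/6$ variables have $x_v>s^2$. So at least $n/6$ variables outside $A$ have weight at least $\rho^{s^2}\ge e^{-2s}=n^{-1/2}$. A variable outside $A$ is either open or decided. Hence, for large $n$, the total weight $M$ of the open variables satisfies $M\ge\sqrt n/6-G\ge\sqrt n/7$. We have shown that $\Pr[M<\sqrt n/7]\le0.2+o(1)$, uniformly in $d$.

Both $M$ and the output are determined by the random choices of the algorithm and by what was read. For $0\le m\le1$ we have $\max(e^{-m},1-e^{-m})\le e^{-m/3}$. So, given this information, the output identifies $A$ with probability at most $e^{-M/3}$. The probability of a correct output within $q$ calls is therefore at most $0.2+o(1)$, which is below $1/4$ for large $n$.

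The algorithm is correct with probability at least $2/3$. So with probability at least $1/3$ it makes $q+1$ or more calls, and its expected number of calls is at least $(q+1)/3$. The same holds for some fixed choice of the bits $\xi_{v,i}$, which fixes an input and an oracle. \qed
\end{proof}

\begin{example}
For $d=1$, Part \ref{low:det} gives $\sqrt n$ calls. So the bound $2\lceil\sqrt n\,\rceil$ of $\Azo$ is optimal up to a factor $2+o(1)$ among deterministic $1$-bounded steering algorithms. A steering algorithm with a smaller order of growth must use randomisation or longer queries, as ours do.
\end{example}

\section{Conclusion and outlook}
\label{sec:concl}

We gave three algorithms for maximal autarkies, which add only positive clauses to the translation and call only the standard oracle:
\begin{itemize}
\item $\Arnd$: $O(\log^2n/\log(2d))$ expected calls, with degree $d\le n$.
\item $\Ahalf$: $(1+\ve)\log_2n+O_\ve(1)$ expected calls, with polynomially many clauses for fixed $\ve$.
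\item $\Adet$: $O(\sqrt{n/\log(2d)})$ calls, with degree $d\le n$.
\end{itemize}
For steering algorithms and the oracles of Section \ref{sec:oracles}, the first and third bounds are optimal up to constant factors, and the second asymptotically up to the factor $1+\ve$. In this model, knowing the variables of a refutation therefore saves at most a constant factor in the worst case.

\begin{question}
The algorithm $\Arnd(F,1)$ adds at most $n$ literal occurrences per call and is easy to implement. How does it compare with $\Azo$ and with binary search on practical instances?
\end{question}

\begin{question}
Does Part \ref{low:rnd} of Theorem \ref{thm:lower} remain true if the oracle must be a fixed map from queries to answers?
\end{question}

\begin{question}
Can a deterministic polynomial-time algorithm, which inspects $F$ before choosing its positive steering clauses, manage with $O(n^{1/2-\delta})$ calls for some $\delta>0$?
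\end{question}

\end{document}
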